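# When Patch Discriminators Suffice: Dimension-Free Guarantees for Cycle-Consistent GANs on Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Known bounds on the Wasserstein error of CycleGAN decay like $N^{-\Theta(1/d)}$ for $N$ images of $d$ pixels, and they use discriminators that examine the whole image. In practice the discriminators see only patches, and on their own they can miss mode collapse. We show that the cycle loss supplies the missing information. For weakly dependent Markov random fields with finitely many gray levels, we bound the per-pixel Wasserstein-1 error of whole translated images in terms of the patch training loss, for arbitrary generators and any training algorithm. If a class of $e^S$ generator pairs contains an exact translation and $N\le d$, empirical minimizers have error $\mathcal O((Nd)^{-1/4}\sqrt{\log d}+S/N)$. This rate is attained by worst-case classes when $S\le N\le d/\log^2d$. With the full Wasserstein discriminator, the error can instead stay constant until $N$ is exponential in $d$. For continuous pixels, quantized convolutional generators learn to translate between any two Markov fields with Lipschitz potentials satisfying Dobrushin's condition, from one image per domain and with error polynomially small in $d$. Finally, for stationary ergodic fields on a finite alphabet, the population patch objective is consistent for large images and patches if and only if the two fields have equal entropy and are almost block independent.

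## 1 Introduction

Unpaired image-to-image translation asks for maps between two image distributions, given a sample from each and no correspondence between the samples. CycleGAN (Zhu et al., 2017) and DiscoGAN (Kim et al., 2017) train one generator in each direction. They minimize a *translation loss*, measured by discriminators, together with a *cycle loss*, which penalizes the failure of each generator to undo the other. A few thousand images per domain are often enough.

Current theory does not account for this. Chakraborty and Bartlett (2025) take the discriminators to be Hölder classes on the whole image. Assuming smooth, mutually inverse true generators, they obtain the Wasserstein-1 rate $\tilde{\mathcal O}(N^{-1/d})$. The related bounds of Chakrabarty and Das (2022) and Sun et al. (2024) also have exponents that vanish as $d$ grows. Such bounds are informative only when the sample size is exponential in the number of pixels.

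Chakraborty and Bartlett also ask how the cycle loss makes these models more efficient. They show that without it, a round trip need not preserve the data distribution. In their bound on the translation error, however, the cycle loss is only one more term to be estimated.

Our answer starts from the discriminator that CycleGAN actually uses, which scores patches and averages the scores (Isola et al., 2017). This quantity is easy to estimate, but a generator can match it perfectly while producing a tiny fraction of the possible images. The cycle loss prevents this by forcing both generators to preserve entropy. A Markov field has the largest entropy among laws with its patch statistics, so under weak dependence the two losses together determine the law of the whole image. We make the following contributions.

- **A dimension-free guarantee.** Suppose the pixels take finitely many values, the data laws concentrate, and the discriminator class contains their rescaled log-likelihoods. We bound the Wasserstein translation error by the training loss and the log-size of the generator class (Theorem 3). The generators need no smoothness, locality or invertibility.

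- **Sharp rates, and an exponential gain from weak discriminators.** For Markov fields and a class containing an exact translation, we find the worst-case rate of empirical minimization when $S\le N\le d/\log^2d$ (Corollary 4 and Theorem 5). We also give a problem that patch discriminators solve, but on which the Wasserstein objective needs $e^{\Omega(d)}$ images.

- **Learning from one image, with no true generator.** For any two Dobrushin fields with continuous pixels and Lipschitz potentials, quantized convolutional ReLU generators achieve error $d^{-\Omega(1)}$ from a single image per domain (Theorem 6). No relation between the two fields is assumed.

- **A characterization.** Among all stationary ergodic fields on a finite alphabet, we identify the pairs for which a small population patch objective is achievable and forces a small Wasserstein error (Theorem 8).

Our assumptions restrict the dependence between pixels, whereas those of the earlier papers restrict smoothness. Neither set of results contains the other.

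## 2 Background

### 2.1 Related Works

Arora et al. (2017, 2018) showed that small discriminators can miss mode collapse, even in encoder-decoder models. Positive results usually require the discriminator to contain the log-ratio of the data density and the *generated* density (Zhang et al., 2018; Bai et al., 2019). Ding et al. (2021) justify local discriminators when both laws factorize over the same graph; see also Birmpa and Hall (2026). We impose a condition on the data only.

It has long been argued that reconstruction opposes mode collapse (Kim et al., 2017; Srivastava et al., 2017), and Xu et al. (2026) prove population bounds on many-to-one collapse. The closest precursor of our main inequality is the work of Tiao et al. (2018). They derive CycleGAN from a symmetrized Kullback–Leibler divergence and interpret the cycle loss as a log-likelihood. We use that interpretation. Their discriminators estimate density ratios, and they give no error bounds.

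Some structure is needed to avoid the curse of dimensionality, even for learning an arbitrary valid transport map (Balakrishnan, 2026). Markov structure is known to help in density estimation (Vandermeulen et al., 2025), and suitable processes can be learned from one sample path (Ornstein and Weiss, 1990). Our results concern the cycle-consistent objective itself, which never fits a density.

The principle that local statistics and entropy can determine a process is the *finitely determined* property of Ornstein (1974). The sufficiency argument in Theorem 8 adapts classical reasoning from that theory. We also use transportation inequalities (Marton, 1986; Bobkov and Götze, 1999), the exponential moment method of Barron and Cover (1991) and Zhang (2006), and the interval algorithm of Han and Hoshi (1997).

### 2.2 Notations

Pixels are indexed by the torus $\Lambda=(\mathbb Z/L\mathbb Z)^2$, and $d=L^2$. Except in Section 4.3, the two image spaces are $A^\Lambda$ and $\tilde A^\Lambda$, where $A$ and $\tilde A$ have at most $q$ elements and $q\ge2$. The distance $\rho(x,y)$ is the fraction of pixels at which $x$ and $y$ differ. For equally spaced gray levels in $[0,1]$, it is within a factor $q$ of $\|x-y\|_1/d$. Lipschitz constants and the Wasserstein distance $\mathcal W_1$ refer to $\rho$.

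We write $\gamma f=\int f\,d\gamma$ and $\|\gamma-\gamma'\|_{\mathcal D}=\sup_{D\in\mathcal D}|\gamma D-\gamma'D|$. Push-forwards are written $F_\sharp\gamma$, entropy is $H$, and $\operatorname{osc}f=\sup f-\inf f$. The constants $K,c>0$, and those hidden in $\lesssim$, may change from line to line. They never depend on $d$, the sample sizes or the size of the generator class. We put

$$\phi(u)=u\log(e^2q/u),\qquad \phi(0)=0.$$

This function is increasing and concave on $[0,2]$.

**Definition 1 (Patch discriminators).** Let $x_{v+[k]^2}$ be the $k\times k$ patch of $x$ at $v$. The class $\mathcal P_k$ consists of the functions $x\mapsto d^{-1}\sum_v\psi(x_{v+[k]^2})$, where $\psi$ takes values in $[0,1]$.

Thus $\|\gamma-\gamma'\|_{\mathcal P_k}$ is the total variation distance between the laws of a uniformly located patch. Equivalently, it is half the $\ell_1$ distance between the expected frequencies of the $k\times k$ patterns.

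**Definition 2 (Dobrushin fields).** A Markov field with $k\times k$ potential $U$ has density proportional to $\exp(-\sum_vU(x_{v+[k]^2}))$. The pixel space is finite or $[0,1]$, and in the second case $U$ is assumed Lipschitz. The *influence* of pixel $u$ on pixel $v$ is the largest total variation change in the conditional law of $x_v$, given all other pixels, caused by changing $x_u$. The field is a *Dobrushin field* if the influences on a pixel sum to some $\alpha<1$.

### 2.3 An Overview of the Objective

Let $\mu$ and $\nu$ be the data laws, and let $\mathcal D,\tilde{\mathcal D}$ be classes of $[0,1]$-valued discriminators. For a pair of generators $\theta=(G,F)$, define

$$
\begin{aligned}
\mathsf T(\theta)&=\|\mu-G_\sharp\nu\|_{\mathcal D}+\|\nu-F_\sharp\mu\|_{\tilde{\mathcal D}},\\
\mathsf C(\theta)&=\int\rho(x,G(F(x)))\,d\mu(x)+\int\rho(y,F(G(y)))\,d\nu(y).
\end{aligned}
$$

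The objective is $V=\mathsf T+\lambda\mathsf C$, with $\lambda>0$ fixed. Replacing $\mu,\nu$ by the empirical laws $\hat\mu_n,\hat\nu_m$ gives $\hat{\mathsf T}$, $\hat{\mathsf C}$ and $\hat V$. Whichever discriminators are used in training, we measure the translation error on whole images:

$$\mathfrak E(\theta)=\mathcal W_1(\mu,G_\sharp\nu)+\mathcal W_1(\nu,F_\sharp\mu),\qquad \mathfrak R=\mathfrak E+\lambda\mathsf C.$$

The pair is chosen from a class $\Theta$, and $S=\log|\Theta|$. For networks with $W$ weights of $\mathcal O(\log W)$ bits each and rounded outputs, $S=\mathcal O(W\log W)$.

## 3 A Proof of Concept

Let $L$ be even, $k\le L/2$, and $\mu=\nu$ be uniform on $\{0,1\}^\Lambda$. Let $\mathrm{Dup}(x)$ copy the left half of $x$ onto its right half. Every patch of $\mathrm{Dup}(X)$ is exactly uniform when $X\sim\mu$. However, the fraction of positions at which the two halves agree is a 2-Lipschitz function whose mean has moved from $1/2$ to $1$. Hence $\mathcal W_1(\mathrm{Dup}_\sharp\mu,\mu)\ge1/4$. Three variations show what a guarantee has to use.

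**No cycle loss.** The pair $G=F=\mathrm{Dup}$ has $\mathsf T=0$ and $\mathfrak E\ge1/2$.

**One cycle loss.** Let $F$ set $\lceil\log_2d\rceil$ fixed pixels to one. Let $G(y)=y$ if those pixels are all one, and $G(y)=\mathrm{Dup}(y)$ otherwise. Then $\mathsf T$ and the first term of $\mathsf C$ are $\mathcal O(\log d/d)$, but $\mathcal W_1(G_\sharp\nu,\mu)\ge1/4-1/d$.

**No rounding.** If real outputs are allowed, both generators can send a binary $x$ to $(1-2\eta)\mathrm{Dup}(x)+\eta x+\eta/2$ and send that image back to $x$. The cycle loss is zero, and the output is within $2\eta$ of $\mathrm{Dup}(x)$ in every pixel. This is the kind of hidden signal observed by Chu et al. (2017).

With both cycle losses and a finite alphabet, these failures disappear. For laws of full support,

$$
\begin{aligned}
\mathrm{KL}(F_\sharp\mu\|\nu)+\mathrm{KL}(G_\sharp\nu\|\mu)
={}&[H(\mu)-H(F_\sharp\mu)]+[H(\nu)-H(G_\sharp\nu)]\\
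&+(\nu-F_\sharp\mu)\log\nu+(\mu-G_\sharp\nu)\log\mu .
\end{aligned}
$$

Fano's inequality bounds the two brackets in terms of the cycle loss. The last two terms involve only the log-likelihoods of the *data*, which for Markov fields are sums over patches. Each divergence alone would contain the unknown difference $H(\mu)-H(\nu)$, which cancels in the sum. The main theorem is a finite-sample form of this observation.

## 4 Theoretical Analyses

### 4.1 Assumptions and Main Result

**A1.** *The images $X_1,\dots,X_n\sim\mu$ and $\tilde X_1,\dots,\tilde X_m\sim\nu$ are independent.* We write $N=\min\{n,m\}$.

**A2.** *There are constants $B,\Delta\ge0$, a law $\mu_0$ of full support, and $D\in\mathcal D$ such that*

$$\mathrm{KL}(\mu\|\mu_0)\le d\Delta,\qquad \operatorname{osc}\big(d^{-1}\log\mu_0+BD\big)\le\Delta .$$

*The same holds for $\nu$, with a law $\nu_0$ and some $\tilde D\in\tilde{\mathcal D}$.*

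**A3.** *For $\gamma\in\{\mu_0,\nu_0\}$, every 1-Lipschitz $f$ and every real $t$, we have $\log\gamma e^{t(f-\gamma f)}\le\kappa^2t^2/(2d)$.*

Dobrushin fields on a finite alphabet satisfy A2 and A3 with the class $\mathcal P_k$ and $\Delta=0$. Here $B$ bounds the oscillation of the potentials, and $\kappa$ depends only on $\alpha$ (Lemma 14). The assumptions also allow other discriminator classes, such as networks that contain an energy-based model of the data.

**Theorem 3 (Main Theorem).** *Assume A1–3. Let $\hat\theta$ be any estimator with values in $\Theta$, possibly randomized. Write $\bar{\mathsf T}=\mathbb E\hat{\mathsf T}(\hat\theta)$ and $\bar{\mathsf C}=\mathbb E\hat{\mathsf C}(\hat\theta)$ for its expected training losses. Then*

$$
\mathbb E\,\mathfrak E(\hat\theta)\le7\kappa\sqrt{B\bar{\mathsf T}+\phi(\bar{\mathsf C})+4\Delta+\frac{4S}{Nd}}+\frac{4S}{N},
\qquad
\mathbb E\,\mathsf C(\hat\theta)\le2\bar{\mathsf C}+\frac{4S}N .
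$$

The estimator need not minimize anything, so optimization error enters only through the training loss that is reached. Misspecification is measured by a divergence *per pixel*, which can be small even when $\mathrm{TV}(\mu,\mu_0)$ is nearly one.

Taking $|\Theta|=1$ and letting $n,m\to\infty$ gives, for every pair of maps,

$$\mathfrak E(\theta)\le7\kappa\sqrt{B\,\mathsf T(\theta)+\phi(\mathsf C(\theta))+4\Delta}.\tag{1}$$

### 4.2 Inference from the Main Result

**Rates for empirical minimizers.** Call $(G^\star,F^\star)$ an *exact translation* if $F^\star_\sharp\mu=\nu$, $G^\star_\sharp\nu=\mu$ and its cycle loss is zero. This is the realizability assumption of Chakraborty and Bartlett (2025) with the smoothness requirement removed.

**Corollary 4.** *Assume A1–3 with $\Delta=0$ and discriminators $\mathcal P_k$. If $\Theta$ contains an exact translation, every minimizer $\hat\theta$ of $\hat V$ satisfies*

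$$\mathbb E\,\mathfrak R(\hat\theta)\lesssim\frac{\sqrt{\log(eNd)}}{(Nd)^{1/4}}+\sqrt{\frac S{Nd}}+\frac SN .$$

*The constant depends only on $q,k,B,\kappa,\lambda$. When $N\le d$, the middle term can be omitted.*

**Sharpness, and the cost of a strong discriminator.** In the following examples, A2 and A3 hold for $\mathcal P_k$ with $\Delta=0$, and $(\mathrm{id},\mathrm{id})$ is an exact translation.

**Theorem 5.** *Fix $k$ and $\lambda$. Let the pixels be binary, $n=m=N$, and $L$ be even and sufficiently large.*

*(a) Let $\mu=\nu$ be uniform and use the discriminators $\mathcal P_k$. If $1\le S\le N\le d/\log^2d$, there is a class of at most $e^S$ pairs, containing $(\mathrm{id},\mathrm{id})$, over which some minimizer of $\hat V$ satisfies*

$$\mathbb E\,\mathfrak E(\hat\theta)\gtrsim(Nd)^{-1/4}\sqrt{\log d}+S/N .$$

*(b) Let $\mu=\nu$ have independent Bernoulli$(1/4)$ pixels. Use all 1-Lipschitz discriminators, so that $\mathsf T=\mathfrak E$. There is $c=c(\lambda)>0$ with the following property. For each $N\le e^{cd}$, there is a class of two pairs, one of them $(\mathrm{id},\mathrm{id})$, over which every minimizer of $\hat V$ satisfies $\mathbb E\,\mathfrak E(\hat\theta)\ge c$.*

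These are lower bounds for the estimators, rather than minimax bounds. On the problem in (b), Corollary 4 shows that patch discriminators have vanishing error as soon as $N\to\infty$. Training directly on the Wasserstein distance can therefore require exponentially many images where training on patches does not.

### 4.3 Continuous Pixels and a Single Image

We now let the pixels take values in $[0,1]$ and drop realizability. Section 3 shows that unrestricted real outputs can hide information from the discriminator. We therefore round them, and treat the numbers of gray levels as parameters to be trained.

An element of the class $\Theta(b,W)$ consists of two integers $q_1,q_2\in[b^3,b^4]$ and two feed-forward ReLU networks. Each network has at most $W$ units and $W$ nonzero parameters, which are integers of magnitude at most $W$.

Pixels in the two domains are replaced by their indices in partitions of $[0,1]$ into $q_1$ and $q_2$ equal intervals. A generator applies its network to each of $\lfloor L/b\rfloor^2$ disjoint $b\times b$ blocks, as a convolution of stride $b$, and rounds the outputs to valid indices. Leftover pixels receive index one. The objective $\hat V$ is computed on the quantized images, with discriminators $\mathcal P_k$.

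The trained maps act on continuous images by quantizing, translating and returning interval midpoints. Let $\mathfrak R_1$ be their risk for the original laws, with $\|x-y\|_1/d$ in place of $\rho$.

**Theorem 6.** *For every $k$, there are $a,c_0>0$ depending only on $k$ such that the following holds. Let $\mu$ and $\nu$ be any two Dobrushin fields on $[0,1]^\Lambda$ with Lipschitz $k\times k$ potentials $U$ and $\tilde U$. Take $b=\lfloor d^{c_0}\rfloor$ and $W=b^a$. Under A1, for all $n,m\ge1$, every minimizer of $\hat V$ over $\Theta(b,W)$ satisfies*

$$\mathbb E\,\mathfrak R_1(\hat\theta)\lesssim d^{-c_0/2}\sqrt{\log d}.$$

*The constant depends only on $U,\tilde U,k,\lambda$.*

The exponent is small, and we have not optimized it. The error nevertheless decreases polynomially with the dimension, even when $n=m=1$.

### 4.4 Translation Consistency

We finally ask exactly which data laws patch discriminators can handle. Let $\mu,\nu$ be stationary ergodic laws on $A^{\mathbb Z^2}$, with $|A|=q$. Write $\mu_L$ for the law of an $L\times L$ window, identified with $\Lambda$, and $h(\mu)=\lim_LH(\mu_L)/L^2$ for the entropy.

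**Definition 7 (Almost block independence).** Cut the window into $r\times r$ tiles, with incomplete tiles at the edges. Let $\mu_L^{[r]}$ be the product of the tile marginals. Put

$$\tau_\mu(r)=\limsup_{L\to\infty}\mathcal W_1(\mu_L,\mu_L^{[r]}),\qquad\tau_\mu=\limsup_{r\to\infty}\tau_\mu(r).$$

The field is *almost block independent* if $\tau_\mu=0$.

This is the planar version of a property that characterizes Bernoulli processes (Shields, 1979). It holds for the output of any translation-equivariant map of finite radius $s$ applied to i.i.d. noise. Indeed, resampling the noise outside each tile gives $\tau_\mu(r)\le4s/r$. It fails for a checkerboard with random phase.

Let $V_{k,L}$ be the population objective for $(\mu_L,\nu_L)$ with discriminators $\mathcal P_k$. With $\theta$ ranging over all pairs of maps, define

$$\omega(k,\epsilon)=\limsup_{L\to\infty}\ \sup\{\mathfrak E(\theta):V_{k,L}(\theta)\le\epsilon\},\qquad\omega^\star=\inf_{k,\,\epsilon>0}\omega(k,\epsilon).$$

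We call the patch objective *consistent* if $\min_\theta V_{k,L}\to0$ as $L\to\infty$ for every $k$, and $\omega^\star=0$. In words, a small loss is achievable and guarantees a small error.

**Theorem 8.** *Let $\mu,\nu$ be stationary and ergodic on a finite alphabet.*

*(a) We have $\min_\theta V_{k,L}\to0$ for every $k$ if and only if $h(\mu)=h(\nu)$.*

*(b) If $h(\mu)=h(\nu)$, then $\max\{\tau_\mu,\tau_\nu\}\le\omega^\star\le2(\tau_\mu+\tau_\nu)$.*

*In particular, the patch objective is consistent if and only if the fields have equal entropy and both are almost block independent.*

Part (a) explains why Theorem 6 trains the numbers of gray levels: their ratio absorbs the difference between the two entropies.

## 5 Proof of the Main Result

The proof turns the cycle loss into a code length, which lets us transfer exponential moments from $\nu_0$ to the generated images. If $\bar{\mathsf C}=0$, replace it below by a positive upper bound and let that bound tend to zero.

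### 5.1 The Cycle Loss as a Code Length

Put $\beta=\log(q/\bar{\mathsf C})\ge0$ and

$$P(x\mid x')=e^{-\beta d\rho(x,x')}(1+qe^{-\beta})^{-d}.$$

Then $\sum_xP(x\mid x')\le1$ and $-\log P(x\mid x')\le d(\beta\rho(x,x')+\bar{\mathsf C})$. For $\theta=(G,F)$ and $\mu(x)>0$, define

$$\xi_\theta(x)=\log\frac{\mu(x)}{\nu_0(F(x))\,P(x\mid G(F(x)))}.$$

Define $\tilde\xi_\theta$ by exchanging the two domains.

**Lemma 9.** *For every function $g$, we have $\mu e^{g\circ F-\xi_\theta}\le\nu_0e^g$. Moreover,*

$$\mathbb E\big[\hat\mu_n\xi_{\hat\theta}+\hat\nu_m\tilde\xi_{\hat\theta}\big]\le d\big(B\bar{\mathsf T}+\phi(\bar{\mathsf C})+4\Delta\big).$$

*Proof.* Grouping the images by their translations gives

$$\mu e^{g\circ F-\xi_\theta}\le\sum_y\nu_0(y)e^{g(y)}\sum_{x:F(x)=y}P(x\mid G(y))\le\nu_0e^g .$$

Next, $\hat\mu_n\xi_\theta+\hat\nu_m\tilde\xi_\theta$ is the sum of the two empirical averages of $-\log P$ and of

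$$\hat\mu_n\log\frac\mu{\mu_0}+\hat\nu_m\log\frac\nu{\nu_0}+(\hat\mu_n-G_\sharp\hat\nu_m)\log\mu_0+(\hat\nu_m-F_\sharp\hat\mu_n)\log\nu_0 .$$

At $\theta=\hat\theta$, the averages of $-\log P$ have total expectation at most $d(\beta+2)\bar{\mathsf C}=d\phi(\bar{\mathsf C})$. The first two displayed terms do not depend on $\theta$, and their total expectation is at most $2d\Delta$. By A2, the last two sum to at most $d(B\hat{\mathsf T}(\theta)+2\Delta)$. ∎

### 5.2 Generalization Bound

**Lemma 10.** *If $\mu e^{g_\theta}\le1$ for every $\theta\in\Theta$, then $\mathbb E\,\hat\mu_ng_{\hat\theta}\le S/n$.*

*Proof.* By Jensen's inequality and independence,

$$\exp(n\mathbb E\hat\mu_ng_{\hat\theta})\le\sum_\theta\mathbb E\exp\Big(\sum_ig_\theta(X_i)\Big)\le|\Theta|.\qquad∎$$

For $Z$ with values in $[0,1]$, the inequality $e^{-Z}\le1-Z/2$ shows that $g=\frac12\mu Z-Z$ satisfies $\mu e^g\le1$. Applying Lemma 10 to each of the two cycle terms proves the second assertion of Theorem 3.

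### 5.3 Proof of Theorem 3

Let $w_\theta=\mathcal W_1(F_\sharp\mu,\nu_0)$. By duality, there is a 1-Lipschitz $f=f_\theta$ with $\nu_0f=0$ such that $Z_\theta=f\circ F$ has mean $w_\theta$ under $\mu$. Since $\rho\le1$, we have $|f|\le1$. Put $\sigma^2=\kappa^2/d$, fix $0<t\le1/(4\sigma^2)$, and let $s=\min\{t,1/2\}$.

Since $e^{-u-u^2}\le1-u$ for $|u|\le1/2$, the function $sw_\theta-sZ_\theta-s^2Z_\theta^2$ satisfies the hypothesis of Lemma 10. Thus

$$\mathbb Ew_{\hat\theta}\le\mathbb E\hat\mu_n(Z_{\hat\theta}+sZ_{\hat\theta}^2)+\frac S{sn}.\tag{2}$$

Integrating A3 against a Gaussian gives $\nu_0e^{uf^2}\le(1-2u\sigma^2)^{-1/2}$ for $0\le2u\sigma^2<1$. By Cauchy–Schwarz and $4ts\sigma^2\le1/2$,

$$\nu_0e^{t(f+sf^2)}\le e^{\sigma^2t^2}(1-4ts\sigma^2)^{-1/4}\le e^{3\sigma^2t^2}.$$

By Lemma 9, the function $t(Z_\theta+sZ_\theta^2)-\xi_\theta-3\sigma^2t^2$ also satisfies the hypothesis of Lemma 10. Combining this with (2) and $1/s\le1/t+2$ yields

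$$\mathbb Ew_{\hat\theta}\le\frac{\mathbb E\hat\mu_n\xi_{\hat\theta}+2S/n}{t}+3\sigma^2t+\frac{2S}n .$$

Add the corresponding inequality for $\tilde w_\theta=\mathcal W_1(G_\sharp\nu,\mu_0)$, with the same $t$. Let $Q$ be the expression under the square root in the theorem. Lemma 9 gives

$$\mathbb E(w_{\hat\theta}+\tilde w_{\hat\theta})\le\frac{dQ}t+6\sigma^2t+\frac{4S}N .$$

The choice $t=d\sqrt{Q/6}/\kappa$ gives the bound $2\kappa\sqrt{6Q}+4S/N$. If this choice exceeds $1/(4\sigma^2)$, then $2\kappa\sqrt{6Q}>3$ and the same bound is trivial.

Finally, Lemma 15 gives $\mathcal W_1(\mu,\mu_0)+\mathcal W_1(\nu,\nu_0)\le2\kappa\sqrt{2\Delta}\le\kappa\sqrt{2Q}$. The theorem follows from the triangle inequality and $2\sqrt6+\sqrt2<7$. ∎

## 6 Conclusions

For weakly dependent Markov fields, the cycle loss allows a discriminator that sees only patches to control the law of whole images. This removes the exponential dependence on the number of pixels. Theorem 8 describes the limit of the mechanism for stationary ergodic fields.

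Natural images have long-range structure that Dobrushin fields lack, and the constant in Corollary 4 grows exponentially with the patch area. Multiscale discriminators are a natural next case, and Theorem 3 applies to them whenever A2 and A3 hold. Our guarantees also require rounding inside the cycle. They concern distributions and reconstruction, and do not single out a semantically correct map or show that gradient methods reach a small training loss.

## A Proofs from Section 4.2

### A.1 Proof of Corollary 4

Since $\Delta=0$, we have $\mu=\mu_0$ and $\nu=\nu_0$. The frequency of a given pattern is $k^2$-Lipschitz, so A3 bounds its variance by $k^4\kappa^2/d$. Summing over patterns,

$$\mathbb E\|\hat\mu_n-\mu\|_{\mathcal P_k}\le q^{k^2}k^2\kappa/\sqrt{nd}.$$

For an exact translation $\theta^\star$, the law $G^\star_\sharp\hat\nu_m$ is the empirical law of $m$ independent draws from $\mu$, and similarly in the other direction. Also $\hat{\mathsf C}(\theta^\star)=0$ almost surely. Hence

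$$\bar{\mathsf T}+\lambda\bar{\mathsf C}\le\mathbb E\hat V(\theta^\star)\lesssim(Nd)^{-1/2},$$

and Theorem 3 gives the bound. If $S\le N\le d$, the middle term is at most $d^{-1/2}\le(Nd)^{-1/4}$. If $S>N$, the last term already makes the bound trivial. ∎

### A.2 A Random Pair of Generators

The following construction is used for Theorems 5 and 8. Both alphabets are $A$, with $|A|=q$.

Fix $w=\lceil3\log_qd\rceil$ pixels. Some pattern on these pixels has probability at most $2q^{-w}\le2d^{-3}$ under $\mu+\nu$. Call an image *marked* if it displays this pattern, and let $y^\bullet$ be the result of writing the pattern onto $y$.

Let $\Psi_1,\Psi_2$ be maps from images to images, each taking at most $M$ values. Let $\gamma_1,\gamma_2$ be laws on images. For each value $z$ of $\Psi_i$, independently draw a codeword $Y_i(z)\sim\gamma_i$. On unmarked images, set

$$F(x)=Y_1(\Psi_1x)^\bullet,\qquad G(x)=Y_2(\Psi_2x)^\bullet .$$

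On a marked image $y$, let $G(y)$ be any $z$ with $Y_1(z)^\bullet=y$, and let $F(y)$ be any $z$ with $Y_2(z)^\bullet=y$. If there is no such $z$, return $y$.

**Lemma 11.** *Let $p_i=\gamma_i\{y:\gamma_i(y)>d^{-6}/M\}$. For every unmarked $x$,*

$$\mathbb P\big(G(F(x))\ne\Psi_1x\big)\le p_1+qd^{-3}.$$

*The symmetric statement holds for $F\circ G$, with $\Psi_2$ and $p_2$.*

*Proof.* Put $\gamma_1^\bullet(y)=\gamma_1\{y':y'^\bullet=y^\bullet\}$. Given $Y_1(\Psi_1x)=y$, the probability that another codeword has the same marked version is at most $M\gamma_1^\bullet(y)$. The images with $\gamma_1(y)\le d^{-6}/M$ therefore contribute at most $d^{-6}\sum_y\gamma_1^\bullet(y)=d^{-6}q^w\le qd^{-3}$. The others contribute at most $p_1$. ∎

### A.3 Proof of Theorem 5

It suffices in (a) to give one class for each of the two terms.

**Part (a), the term $S/N$.** Let $J=\lfloor S/\log2\rfloor$, so that $S/2\le J\le2N$. Choose disjoint sets $\Omega_1,\dots,\Omega_J$, each with probability in $[1/(8N),1/(4N)]$. For $I\subseteq[J]$, let $F_I$ send $\Omega_I=\bigcup_{j\in I}\Omega_j$ to the zero image and fix every other image. Take $\Theta=\{(\mathrm{id},F_I):I\subseteq[J]\}$.

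Adding to $I$ a set that contains no training image leaves $\hat V$ unchanged. Some minimizer therefore includes all such sets. Each set contains no training image with probability at least $1/2$.

Let $\bar y$ be the fraction of ones in $y$. The 1-Lipschitz function $(1/4-\bar y)_+$ has $\nu$-mean at most $e^{-d/8}$. Using it as a test function gives $\mathfrak E\ge\mu(\Omega_I)/4-e^{-d/8}$. Thus $\mathbb E\mathfrak E\ge J/(64N)-e^{-d/8}\gtrsim S/N$.

**Part (a), the first term.** Put $\delta=(Nd)^{-1/2}$, so that $\log d\le\delta d\le\sqrt d$, and let $j=\lceil\delta d\rceil$. By a union bound, $M=\lceil d2^d/\binom dj\rceil$ random images cover the cube at radius $j/d$ with positive probability. Let $\Psi_1=\Psi_2$ map to a nearest point of such a cover. Since $\binom dj\ge d^{j/3}$ for large $d$,

$$\log M\le d\log2+\log(2d)-\tfrac13\delta d\log d .$$

Pair each pixel with the pixel $L/2$ columns away, and let $u(y)$ be the fraction of pairs that agree. Put $\eta^2=\delta\log d/18$. Under $\gamma_1=\gamma_2=\gamma$, let the pairs be independent, with uniform individual pixels that agree with probability $1/2+\eta$. Every $k\times k$ patch is then exactly uniform.

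Hoeffding's inequality gives $|u-1/2-\eta|\le\eta/2$ outside a set of $\gamma$-probability $2e^{-d\eta^2/4}\le d^{-3}$. On this event,

$$2^d\gamma(y)\le e^{\eta d(2u(y)-1)}\le e^{3d\eta^2}=e^{\delta d\log d/6}.$$

Consequently $p_1,p_2\le d^{-3}$ for large $d$. Let $\theta$ be the random pair of Section A.2, and take $\Theta=\{(\mathrm{id},\mathrm{id}),\theta\}$.

First we show that $\theta$ has large error. Over $X\sim\mu$ and the codewords, $u(F(X))<1/2+\eta/3$ with probability at most $3d^{-3}$. By Markov's inequality, with probability $1-o(1)$ over the codewords, the set of such $X$ has measure at most $1/d$. As $u$ is 2-Lipschitz and $\nu u=1/2$, this implies $\mathfrak E(\theta)\ge\eta/7$.

Next we show that $\theta$ is often selected. With probability $1-o(1)$, the training images are unmarked and have distinct values under $\Psi_1$. Given such data, their codewords are independent draws from $\gamma$. Pattern frequencies under $\gamma$ have variance $\mathcal O(1/d)$ by the Efron–Stein inequality, and marking changes them by $\mathcal O(w/d)=\mathcal O(\delta)$. With conditional probability at least $1/2$, therefore,

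$$\|F_\sharp\hat\mu_N-\nu\|_{\mathcal P_k}+\|G_\sharp\hat\nu_N-\mu\|_{\mathcal P_k}\le K\delta .$$

Lemma 11 also gives $\hat{\mathsf C}(\theta)\le4\delta$ with probability $1-o(1)$. When both bounds hold,

$$\hat V(\theta)\le\|\hat\mu_N-\mu\|_{\mathcal P_k}+\|\hat\nu_N-\nu\|_{\mathcal P_k}+K'\delta,
\qquad
\hat V(\mathrm{id},\mathrm{id})=2\|\hat\mu_N-\hat\nu_N\|_{\mathcal P_k}.$$

Apply the central limit theorem for bounded, finitely dependent variables, as $d\to\infty$ along any admissible sequence of $N$. The pattern frequencies of $(\hat\mu_N-\mu)/\delta$ and $(\hat\nu_N-\nu)/\delta$ converge to independent copies $Z,Z'$ of a fixed nonzero centered Gaussian vector. The open event

$$2\|Z-Z'\|>\|Z\|+\|Z'\|+K'$$

has positive probability, since it contains $(z,-z)$ for large $z$ in the support of $Z$.

With probability bounded away from zero, $\theta$ is thus the unique minimizer and has error at least $\eta/7$. Averaging over the codewords, some fixed choice of them gives $\mathbb E\mathfrak E(\hat\theta)\gtrsim\eta\asymp(Nd)^{-1/4}\sqrt{\log d}$.

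**Part (b).** Let $h_2$ be the binary entropy. Since $h_2(\delta)/\delta\to\infty$ as $\delta\to0$, we can fix a small $\eta>0$ such that $\delta=\eta/(4\lambda)$ satisfies

$$h_2(1/4)-h_2(\delta)<h_2(1/4-\eta).$$

Let $\Psi_1=\Psi_2$ be the map of Lemma 16(ii), and let $\gamma_1=\gamma_2$ have independent Bernoulli$(1/4-\eta)$ pixels. The law of large numbers gives $p_1,p_2\to0$. Take $\Theta=\{(\mathrm{id},\mathrm{id}),\theta\}$ as before. Using the fraction of ones as a test function, Markov's inequality gives $\mathfrak E(\theta)\ge\eta/2$ with probability $1-o(1)$.

Two independent data images have expected distance $3/8$. If $N\le e^{cd}$ with $c$ small, Hoeffding's inequality and a union bound over the $N^2$ pairs give

$$\hat V(\mathrm{id},\mathrm{id})\ge3/4-\eta/8$$

with probability $1-o(1)$.

A data image and an independent codeword have expected distance $3/8-\eta/2$. Matching the $i$th image of each sample and using Lemma 11, we obtain

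$$\mathbb E\hat V(\theta)\le3/4-\eta+2\lambda\delta+o(1)=3/4-\eta/2+o(1).$$

By Markov's inequality, $\theta$ is the unique minimizer with probability at least $\eta/2-o(1)$. Averaging over the codewords and decreasing $c$ completes the proof. ∎

## B Proofs from Section 4.3

We may assume that $b$ is large and $b^2\le L$. Constants in this section may depend on the potentials but not on $q_1,q_2$. "Polynomial" means at most $Kb^{a'}$, with $a'$ depending only on $k$. The pixels of a block are listed row by row.

### B.1 Approximation Error

**Lemma 12.** *Let $q\in[b^3,b^4]$, and let $\mu_b$ be the law of a $b\times b$ block of $\mu$ quantized to $q$ levels. There is a law $\mu'$ on quantized blocks with the following properties.*

*(i) $\mathrm{TV}(\mu',\mu_b)\lesssim1/b$.*

*(ii) The conditional probabilities $\mu'(x_t\mid x_{<t})$ are rational, lie in $[1/(Kq),K/q]$, and are computed by Boolean circuits of polynomial size.*

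*(iii) For a number $h_b=\mathcal O(b^2)$ that does not depend on $q$, a sample $X\sim\mu'$ satisfies*

$$|\log\mu'(X)+b^2\log q+h_b|\le b\log b$$

*with probability $1-\mathcal O(1/b)$.*

*Proof.* Surround the block by a $3b\times3b$ window and set the pixels outside the window to zero. Restrict the pixels inside it to interval midpoints, and replace $U$ by a table of $q^{k^2}$ numbers accurate to $1/q$. Let $\mu^\circ$ be the law of the central block under the resulting finite Markov field.

Since $U$ is Lipschitz, discretization changes the probability of each quantized window by a factor $e^{\mathcal O(b^2/q)}=1+\mathcal O(1/b)$. Lemma 14(ii) then gives $\mathrm{TV}(\mu^\circ,\mu_b)\lesssim1/b$.

Discretization changes each influence by $\mathcal O(1/q)$, and each pixel has boundedly many neighbors. The finite field therefore satisfies Dobrushin's condition. Its one-pixel conditional probabilities lie in $[1/(Kq),K/q]$, and by averaging so do the probabilities $\mu^\circ(x_t\mid x_{<t})$.

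Run Glauber dynamics with $x_{<t}$ held fixed, and repeat independently. By Lemma 14(iii) and Hoeffding's inequality, this estimates $\mu^\circ(x_t\mid x_{<t})$ to relative error $b^{-3}$ in polynomial time, with failure probability less than $b^{-2}q^{-b^2}$. There are at most $b^2q^{b^2}$ inputs, so one choice of the random bits works for all of them, as in Adleman (1978). Fix these bits and normalize the estimates. This defines a law $\mu'$ satisfying (ii), with $\mu'/\mu^\circ=1+\mathcal O(1/b)$ pointwise. Hence (i) holds.

For (iii), let $u$ be the sum of $U$ over the patches contained in the block, and put $Z_b=\int_{[0,1]^{b^2}}e^{-u}$. Only $\mathcal O(b)$ patches meet both the block and its complement. Evaluating $u$ at midpoints, we obtain

$$\mu'(x)=q^{-b^2}Z_b^{-1}e^{-u(x)+\mathcal O(b)}.$$

Take $h_b=\mu u+\log Z_b$. By Lemma 14(i), $|u-\mu u|\le\frac12b\log b$ outside a set of $\mu$-probability $2e^{-c\log^2b}$. Quantization changes $u$ by $\mathcal O(1/b)$, and (i) transfers the estimate to $\mu'$. ∎

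**Lemma 13.** *There is an integer $a$, depending only on $k$, such that $\min_{\Theta(b,b^a)}V\lesssim1/b$.*

*Proof.* Let $h_b,\tilde h_b$ be the numbers in Lemma 12 for $\mu,\nu$. Take $q_1=\lceil b^{7/2}\rceil$, and let $q_2$ be the integer nearest to $q_1\exp((h_b-\tilde h_b)/b^2)$. Both lie in $[b^3,b^4]$. The number $\ell=b^2\log q_1+h_b$ differs from $b^2\log q_2+\tilde h_b$ by at most one. Let $\mu',\nu'$ be the corresponding laws, and put $R=b\log b+1$.

Partition $[0,1)$ into intervals $I(x)$ of lengths $\mu'(x)$, in lexicographic order. For a prefix, let $I$ denote the union over its extensions, which is again an interval. Define $\tilde I(y)$ similarly from $\nu'$.

Let $f(x)$ be the block $y$ for which $\tilde I(y)$ contains the left endpoint of $I(x)$, and define $g(y)$ symmetrically. By Lemma 12(ii), both maps can be computed one pixel at a time in exact arithmetic, by circuits of polynomial size.

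Draw $\zeta$ uniformly from $[0,1)$, and define $X\sim\mu'$ and $Y\sim\nu'$ by $\zeta\in I(X)\cap\tilde I(Y)$. Write $x^-$ for a block with its last row removed. With probability $1-\mathcal O(1/b)$, both $I(X)$ and $\tilde I(Y)$ have length in $[e^{-\ell-R},e^{-\ell+R}]$. In that case, Lemma 12(ii) shows that $I(X^-)$ and $\tilde I(Y^-)$ have length at least

$$\ell_1=e^{-\ell-R}(b^3/K)^b .$$

Each of the two partitions into such prefix intervals contains at most $1/\ell_1$ intervals of this length or more. Put $\eta=2K^{2b}e^{-\ell+R}$. The probability that $\zeta$ is within $\eta$ of an endpoint of one of them is at most

$$8\eta/\ell_1=16e^2(K^3/b)^b=\mathcal O(1/b).$$

Outside these exceptional events, the left endpoint of $I(X)$ is within $\eta/2$ of $\zeta$. It therefore lies in $\tilde I(Y^-)$, which means that $f(X)^-=Y^-$. Lemma 12(ii) now gives

$$|\tilde I(f(X))|\le K^{2b}|\tilde I(Y)|\le\eta/2 .$$

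The left endpoint of $\tilde I(f(X))$ is thus within $\eta$ of $\zeta$, and so $g(f(X))^-=X^-$. The same argument applies with the domains exchanged.

By Lemma 12(i), the two cycle losses on a block are $\mathcal O(1/b)$, as are $\mathcal W_1(f_\sharp\mu_b,\nu_b)$ and $\mathcal W_1(g_\sharp\nu_b,\mu_b)$. Apply $f$ and $g$ to every block. The fields are translation invariant, and all but a fraction $\mathcal O(1/b)$ of the pixels and patches lie within a block. Hence $V\lesssim1/b$.

It remains to express the circuits as networks. For integers $x$ and $j$,

$$\mathbf 1\{x=j\}=\mathrm{ReLU}(x-j+1)-2\,\mathrm{ReLU}(x-j)+\mathrm{ReLU}(x-j-1).$$

The gates NOT and AND are $1-x$ and $\mathrm{ReLU}(x+y-1)$, and an output index is an integer combination of bits. The resulting networks have polynomial size and polynomially bounded integer weights. ∎

### B.2 Proof of Theorem 6

The class has log-size $S\lesssim W\log W$. For each of its elements, consider the frequency of a pattern in an image, the frequency of a pattern in its translation, and its cycle distance. Changing one pixel changes each of these functions by $\mathcal O(b^2/d)$. By Lemma 14(i), their empirical means are sub-Gaussian with variance parameter $\mathcal O(b^4/(Nd))$.

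There are at most $b^{4k^2}$ patterns. The maximal inequality for sub-Gaussian variables gives

$$\mathbb E\sup_\theta|\hat V(\theta)-V(\theta)|\lesssim b^{4k^2+2}\sqrt{\frac{W\log W}{Nd}}\lesssim\frac{b^{4k^2+2+a}}{\sqrt d}.$$

With $c_0=1/(8k^2+6+2a)$, this is $\mathcal O(1/b)$. Lemma 13 now yields $\mathbb EV(\hat\theta)\lesssim1/b$.

For any permitted $q_1,q_2$, take $\mu_0,\nu_0$ to be the quantized data laws themselves. Lipschitz continuity of the potentials gives A2 with $B$ constant and $\Delta\lesssim b^{-3}$. Lemma 14(i) gives A3 with $\kappa$ constant. Apply (1) with $q=b^4$, followed by Jensen's inequality, to obtain

$$\mathbb E\,\mathfrak R(\hat\theta)\lesssim\sqrt{\log b/b}$$

for the quantized laws. Finally, $\mathfrak R_1\le\mathfrak R+\mathcal O(b^{-3})$, because quantization moves each pixel by at most $b^{-3}$. ∎

## C Proofs from Section 4.4

We prove Theorem 8 in three steps. Throughout, $o(1)$ refers to $L\to\infty$, with $k,r,\eta$ fixed.

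**Step 1: equal entropy is necessary.** Consider a sequence of sizes $L\to\infty$ and of pairs with $V_{k,L}\to0$. Put $\gamma=F_\sharp\mu_L$. Applying Fano's inequality to each pixel and using concavity gives $H(\mu_L)-H(\gamma)\le d\phi(\mathsf C)$. Hence

$$\liminf H(\gamma)/d\ge h(\mu),\quad\text{and the law of a uniformly located patch of }\gamma\text{ tends to }\nu_k.\tag{3}$$

Choose one of the $k^2$ translates of the grid of $k\times k$ tiles uniformly at random. Order its complete tiles within the window, and choose one of them uniformly. Draw an image from $\gamma$, and let $\Pi$ be the conditional law of the chosen tile given the earlier tiles. Put $\pi=\mathbb E\Pi$.

Incomplete tiles cover $o(d)$ pixels, and the location of the chosen tile is asymptotically uniform. Thus (3) and the chain rule give

$$\pi\to\nu_k,\qquad\mathbb EH(\Pi)\ge k^2h(\mu)-o(1).\tag{4}$$

By concavity of entropy, $H(\nu_k)\ge k^2h(\mu)$. If this holds for every $k$, then $h(\nu)\ge h(\mu)$, and symmetry gives equality. From now on, assume that both entropies equal $h$.

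**Step 2: the upper bound on $\omega^\star$.** Continue with the same sequence, and let $\pi_0=\nu_k^{[r]}$. Let $\mathsf K$ be the Markov kernel of an optimal coupling from $\pi$ to $\pi_0$. Since transport cost is linear in the input law,

$$\mathbb E\,\mathcal W_1(\Pi,\Pi\mathsf K)\le\mathcal W_1(\pi,\pi_0).$$

The data processing inequality gives

$$\mathbb E\,\mathrm{KL}(\Pi\mathsf K\|\pi_0)\le\mathbb E\,\mathrm{KL}(\Pi\|\pi)=H(\pi)-\mathbb EH(\Pi).$$

Combining these with Lemma 15 and (4), we obtain

$$\limsup\mathbb E\,\mathcal W_1(\Pi,\pi_0)\le e_\nu(r,k):=\mathcal W_1(\nu_k,\nu_k^{[r]})+r\sqrt{\tfrac12\big(H(\nu_k)/k^2-h\big)}.$$

For each translate of the grid, couple $\gamma$ one tile at a time to the law whose complete tiles are independent draws from $\pi_0$ and whose other pixels are constant. The cost, averaged over translates, is at most $e_\nu(r,k)+o(1)$. The sequence $\nu_L$ also satisfies (3), so it can be coupled to the same laws with the same bound. The triangle inequality gives

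$$\limsup\mathcal W_1(F_\sharp\mu_L,\nu_L)\le2e_\nu(r,k).$$

The same argument applies to $G$. Choose the sequence so that $\liminf\mathfrak E\ge\omega^\star$, which is possible by the definition of $\omega^\star$ and Step 3 below. We find $\omega^\star\le2e_\mu(r,k)+2e_\nu(r,k)$. Letting $k\to\infty$ and then $r\to\infty$ proves the upper bound in (b).

**Step 3: achievability and the lower bound.** Fix $k\le r$ and $\eta\in(0,1/2)$. Let $\Lambda'$ be the corner square of side $L'=r\lfloor(1-\eta)L/r\rfloor$, and put $d'=L'^2$. Then $\eta d\le d-d'\le2\eta d+o(d)$.

Apply Lemma 16(i) on $\Lambda'$ and fill the other pixels with a constant. This gives maps $\Psi_1,\Psi_2$ with $M=e^{d'h+o(d)}$ values and expected distortion at most $2\eta+o(1)$ under $\mu_L,\nu_L$, respectively.

Let $\gamma_1$ be $\nu_{L'}^{[r]}$ on $\Lambda'$, with independent uniform pixels elsewhere. Define $\gamma_2$ similarly from $\mu$. Since $H(\nu_r)\ge r^2h$, the law of large numbers shows that $Y\sim\gamma_1$ satisfies

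$$-\log\gamma_1(Y)\ge d'h+\eta d\log q-o(d)$$

with probability tending to one. Thus $p_1\to0$, and likewise $p_2\to0$. For the random pair $\theta$ of Section A.2, Lemma 11 gives $\mathbb E\mathsf C(\theta)\le4\eta+o(1)$.

All but a fraction $2k/r+2\eta+o(1)$ of the patches lie within one tile of $\Lambda'$. By the law of large numbers, the empirical patch law of a codeword drawn from $\gamma_1$ is within this total variation distance of $\nu_k$, with probability tending to one. The same holds for $\gamma_2$ and $\mu_k$. Convexity gives

$$\mathbb EV_{k,L}(\theta)\le4(1+\lambda)(k/r+\eta)+o(1).\tag{5}$$

Since $r$ and $\eta$ are arbitrary, this completes (a).

Averaged over the codewords, $F_\sharp\mu_L$ is within $o(1)$ of $\gamma_1$ in $\mathcal W_1$. Moreover, $\gamma_1$ and $\nu_L^{[r]}$ have the same marginal on $\Lambda'$. By convexity of $\mathcal W_1$,

$$\mathbb E\,\mathfrak E(\theta)\ge\mathcal W_1(\nu_L^{[r]},\nu_L)-2\eta-o(1).$$

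On the other hand, $\mathfrak E\le2$ and Markov's inequality give

$$\mathbb E\,\mathfrak E(\theta)\le\omega(k,\epsilon)+2\,\mathbb EV_{k,L}(\theta)/\epsilon+o(1).$$

Insert (5), and let $L\to\infty$ and then $\eta\to0$. We obtain

$$\tau_\nu(r)\le\omega(k,\epsilon)+\frac{8(1+\lambda)k}{r\epsilon}.$$

Letting $r\to\infty$ and taking the infimum over $k$ and $\epsilon$ gives $\tau_\nu\le\omega^\star$. The proof for $\mu$ is the same. ∎

## D Supporting Results from the Literature

**Lemma 14 (Dobrushin's condition).** *Consider a Markov field on finitely many sites, with interactions of bounded range. Suppose that the influences on each site, and those exerted by each site, sum to at most $\alpha<1$. For translation-invariant fields these two sums coincide.*

*(i) (Külske, 2003.) There is $\kappa=\kappa(\alpha)$ such that every bounded $f$ satisfies*

$$\log\mu e^{f-\mu f}\le\tfrac12\kappa^2\sum_v\operatorname{osc}_v(f)^2,$$

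*where $\operatorname{osc}_v(f)$ is the largest change in $f$ caused by changing site $v$.*

*(ii) (Georgii, 2011, Section 8.2.) Let a set $I$ lie at distance at least $b$ from the complement of a window. The laws of $x_I$ under any two boundary conditions for the window differ by at most $K|I|e^{-cb}$ in total variation.*

*(iii) (Bubley and Dyer, 1997.) For a finite alphabet and $M$ sites, Glauber dynamics with any set of sites held fixed is within $\eta$ of the corresponding conditional law after $\mathcal O(M\log(M/\eta)/(1-\alpha))$ steps.*

**Lemma 15 (Marton, 1986; Bobkov and Götze, 1999).** *If $\log\gamma e^{t(f-\gamma f)}\le\sigma^2t^2/2$ for all 1-Lipschitz $f$ and all $t$, then*

$$\mathcal W_1(\pi,\gamma)\le\sigma\sqrt{2\,\mathrm{KL}(\pi\|\gamma)}$$

*for every $\pi$. A law on $k^2$ pixels that is a product over groups of at most $r^2$ pixels satisfies the hypothesis with $\sigma=r/(2k)$.*

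**Lemma 16 (Source coding).**

*(i) (Kieffer, 1975.) For a stationary ergodic field on $A^{\mathbb Z^2}$ with entropy $h$, there are sets of $e^{L^2h+o(L^2)}$ configurations of the $L\times L$ window whose probability tends to one.*

*(ii) (Cover and Thomas, 2006, Chapter 10.) Let $X$ have $d$ independent Bernoulli$(p)$ pixels, with $0<\delta<p\le1/2$. There are maps $\Psi$ taking at most $\exp(d(h_2(p)-h_2(\delta))+o(d))$ values such that $\mathbb E\rho(X,\Psi X)\le\delta+o(1)$.*
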